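\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\cond}{\operatorname{cond}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{pro}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{exmp}{Example}[section]

\begin{document}

\begin{frontmatter}

\title{A Mod 2 Obstruction to Polar Decomposition\\ in an Infinite-Dimensional Scalar Product Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Sui and Gondolo used generalized sign functions to factor every nonsingular matrix $F$ with $(F^{[N]})^{[N]}=F$ as $F=WS$, where $S$ is $N$-selfadjoint with spectrum in the open right half-plane, and $W^{[N]}W$ commutes with $S$ and has spectrum on the unit circle. We show that this theorem does not extend to operators on $\ell^2$, and that for skew-symmetric forms it does not even extend approximately. For the standard symplectic form and each $\kappa>1$ we give a real operator $F$ of condition number $\kappa$ such that $W$ has condition number at least $\kappa$ whenever $S$ is $N$-selfadjoint and commutes with $W^{[N]}W$. No operator near $F$ has a decomposition. For complex symmetric and skew-symmetric bilinear forms we then determine which invertible operators are norm limits of decomposable ones, allowing any sign factor with the properties above. In the symmetric case all of them are. In the skew-symmetric case the condition is that each component of the set where $F^{[N]}F-\lambda$ is Fredholm with odd-dimensional kernel misses a ray from the origin. The proof rests on a theorem that clears a prescribed polygonal set of spectrum by an $N$-selfadjoint perturbation.
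\end{abstract}

\end{frontmatter}

\section{Introduction}

Let $\cH$ be $\mathbb{C}^n$ or the complex sequence space $\ell^2$, with inner product $\langle x,y\rangle=x^T\bar y$. All operators are bounded. An invertible operator $N$ defines the scalar product $[x,y]=x^\#Ny$, where
\begin{align}
x^\#=\begin{cases}x^T&\text{for bilinear forms},\\ \bar x^T&\text{for sesquilinear forms}.\end{cases}
\end{align}
The $N$-adjoint of $A$ is $A^{[N]}=N^{-1}A^\#N$. The operator $A$ is $N$-selfadjoint if $A^{[N]}=A$ and $N$-unitary if $A^{[N]}=A^{-1}$. We write $\Lambda(A)$ for the spectrum, $\Lambda_e(A)$ for the set of $\lambda$ at which $A-\lambda$ is not Fredholm, and $\cond A=\|A\|\|A^{-1}\|$.

For the Euclidean product, every invertible $F$ is a unitary operator times a positive one, and the proof is the same in finite and infinite dimension.

For other products, existence is already an issue for matrices. Factorizations into an $N$-unitary and an $N$-selfadjoint matrix are characterized for Hermitian $N$ in~\cite{BMRRR}. The generalized polar decomposition of~\cite{HMMT,HMT} also asks the selfadjoint factor to have its spectrum in the right half-plane, and is obstructed by negative eigenvalues of $F^{[N]}F$. Sui and Gondolo~\cite{SG} remove this obstruction. Their Theorem~4.1 gives, for every nonsingular matrix with $(F^{[N]})^{[N]}=F$ and every generalized sign function $\sigma$,
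\begin{align}\label{eq:SG}
F=WS,\qquad W^{[N]}W=\Sigma^{-1},\qquad \Sigma=\sigma(F^{[N]}F),
\end{align}
where $S$ is $N$-selfadjoint and $N\Sigma$-selfadjoint with spectrum in the open right half-plane, and $\Sigma$ has spectrum on the unit circle. No spectral hypothesis is left except invertibility. One may therefore ask whether this theorem, like the Euclidean one, is independent of the dimension.

The closest work on operators that we know of is the following. Mehl, Ran and Rodman~\cite{MRR} give sufficient conditions for a normal operator in a Krein space to have a polar decomposition. In the absence of a scalar product, Halmos, Lumer and Sch\"affer~\cite{HLS} used an annulus of eigenvalues to construct invertible operators without square roots. Such operators fill an open set~\cite{HL}, and Conway and Morrel~\cite{CM} described the closure of the squares in terms of the Fredholm index. This theory does not answer our question. For a bilinear form every $N$-selfadjoint Fredholm operator has index zero, and the approximation theorems of~\cite{AM} do not preserve $N$-selfadjointness. Among complex symmetric operators it is known that a small perturbation removes one prescribed point from the spectrum~\cite{WZ} (see also~\cite{LZZ}).

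In this paper we show that (\ref{eq:SG}) fails on $\ell^2$, even if $\Sigma$ need not be a function of $F^{[N]}F$. The example works for all the bilinear and sesquilinear forms
\begin{align}\label{eq:Nalpha}
N_\alpha=\begin{pmatrix}&I\\ \alpha I&\end{pmatrix},\qquad \alpha\ne0 .
\end{align}
The failure is as large as it can be: among the factorizations with $S$ both $N$- and $N\Sigma$-selfadjoint, none puts $\Lambda(\Sigma)$ in a thinner annulus than $F=F\cdot I$ does. For the bilinear forms with $\alpha\ne1$ it persists under perturbation (Theorem~\ref{thm:example}). In the symplectic case $\alpha=-1$ the reason is the mod~2 index of Atiyah and Singer~\cite{AS,SB}.

We then prove that, for complex bilinear forms with $N^T=\pm N$, this index is the only obstruction that survives perturbation. Theorem~\ref{thm:closure} describes the invertible operators in the closure of the decomposable ones, for each of the three kinds of polar decomposition above. The main step is Theorem~\ref{thm:gap}, which replaces the single point of~\cite{WZ} by any finite union of segments and covers both symmetries.

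Section~\ref{sec:def} defines the decompositions for operators, and Section~\ref{sec:index} recalls the mod~2 index. Section~\ref{sec:lower} contains the example and a related lower bound for matrices. Section~\ref{sec:approx} contains the approximation theorems. We close with comments and examples in Section~\ref{sec:comments}.

\section{Some definitions}\label{sec:def}

In this section, we state the properties of the factors in (\ref{eq:SG}) in a form that needs no functional calculus.

We call $F$ \emph{admissible} if it is invertible and $(F^{[N]})^{[N]}=F$. For bilinear forms with $N^T=\pm N$ the second condition is automatic. As in~\cite{SG}, $S$ is \emph{$r$-positive-definite} if $\Lambda(S)$ lies in the open right half-plane. A \emph{ray} is a closed half-line starting at $0$.

\begin{defn}(compatible factorization)
A factorization $F=WS$ into invertible operators is compatible if, with $\Sigma=(W^{[N]}W)^{-1}$, the operator $S$ is $N$-selfadjoint and $N\Sigma$-selfadjoint.
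\end{defn}

Since $S^{[N\Sigma]}=\Sigma^{-1}S^{[N]}\Sigma$, this says that $S$ is $N$-selfadjoint and commutes with $\Sigma$. Then $A=F^{[N]}F=S\Sigma^{-1}S$ commutes with $S$ and $\Sigma$, and
\begin{align}\label{eq:square}
S^2=\Sigma A .
\end{align}

\begin{defn}(polar decompositions)\label{defn:polar}
A compatible factorization is
\begin{enumerate}
\item[(a)] a generalized polar decomposition if $S$ is $r$-positive-definite and $\Sigma=I$;
\item[(b)] a signed polar decomposition if $S$ is $r$-positive-definite and $\Lambda(\Sigma)$ lies on the unit circle;
\item[(c)] an $N$-polar decomposition if $\Sigma=I$.
\end{enumerate}
\end{defn}

Every decomposition (\ref{eq:SG}) is of type (b), whatever the sign function. We measure the thickness of $\Lambda(\Sigma)$ by
\begin{align}
\omega(\Sigma)=\max_{z\in\Lambda(\Sigma)}|z|\Big/\min_{z\in\Lambda(\Sigma)}|z| .
\end{align}
All three decompositions have $\omega(\Sigma)=1$. If $N$ is unitary, then
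\begin{align}\label{eq:cond}
\omega(\Sigma)\le\cond\Sigma\le(\cond W)^2 .
\end{align}

\section{The mod 2 index}\label{sec:index}

In this section, we collect the facts on Fredholm operators that we use.

For a holomorphic family of Fredholm operators on a connected open set, the dimension of the kernel takes its minimum value outside a closed discrete subset. Away from that subset the kernel has local holomorphic bases (see, e.g., Section~XI.8 in~\cite{GGK}). In particular, if the family is invertible at one point, it is invertible outside a discrete set. We refer to these statements as the analytic Fredholm theorem.

For the rest of this section the form is bilinear on $\ell^2$, and $N^T=\varepsilon N$ with $\varepsilon=\pm1$. With $X=(N^*N)^{-1/4}$ one has $X^T=(NN^*)^{-1/4}$, so $X^TNX$ is unitary. After a change of coordinates we may thus assume that $N$ is unitary. Then $v^\circ=N^{-1}\bar v$ defines an antiunitary map, and
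\begin{align}\label{eq:circ}
v^{\circ\circ}=\varepsilon v,\qquad [x,v^\circ]=\langle x,v\rangle,\qquad [v,x]=\langle x,v^\circ\rangle .
\end{align}
For subspaces invariant under $v\mapsto v^\circ$, orthogonality means the same in both products. There is an orthonormal basis of the form $\{e_k,e_k^\circ\}$, and in it the form has the matrix $N_\varepsilon$ of (\ref{eq:Nalpha}).

\begin{defn}(regular operator, odd spectrum)
An $N$-selfadjoint operator is regular if it is Fredholm and, in case $\varepsilon=-1$, its kernel has even dimension. The odd spectrum $\cO(A)$ of an $N$-selfadjoint operator $A$ is the set of $\lambda$ for which $A-\lambda$ is Fredholm but not regular. Thus $\cO(A)$ is empty when $\varepsilon=1$.
\end{defn}

The following statements hold in the Banach space of $N$-selfadjoint operators. For $\varepsilon=-1$ they are Theorem~2 in~\cite{SB} and go back to~\cite{AS}. For $\varepsilon=1$ the first is standard, and the others are in Theorem~3 of~\cite{SB} and its proof.
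\begin{enumerate}
\item[(I1)] The regular operators and the nonregular Fredholm operators form two open sets, each invariant under compact perturbations.
\item[(I2)] The set of regular operators is path connected.
\item[(I3)] Every regular operator has an invertible perturbation of finite rank.
\end{enumerate}
By (I1), $\cO(A)$ is an open subset of $\Lambda(A)$ with boundary in $\Lambda_e(A)$. Each compact subset of $\cO(A)$ lies in $\cO(A')$ for all $N$-selfadjoint $A'$ close to $A$.

\section{Operators without a decomposition}\label{sec:lower}

The first proposition holds for any scalar product. It develops the argument of~\cite{HLS}.

\begin{pro}\label{pro:kernel}
Let $F=WS$ be a compatible factorization and $A=F^{[N]}F$. Let $\Omega$ be a connected open set on which $A-\lambda$ is Fredholm and has a nonzero kernel.
\begin{enumerate}
\item[(a)] If $\Omega=\{a<|\lambda|<b\}$ and the kernels are one-dimensional, then $\omega(\Sigma)\ge b/a$.
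\item[(b)] If $F=WS$ is a signed polar decomposition, then $\Omega$ misses a ray.
\item[(c)] If $\Sigma=I$ and the kernels have odd dimension, then every closed curve in $\Omega$ has even winding number about $0$.
\end{enumerate}
\end{pro}

\begin{proof}
Let $\Omega_0$ be the subset of $\Omega$ on which $\ker(A-\lambda)$ has its minimal dimension $k\ge1$. It is open, connected and dense in $\Omega$. The operators $S$ and $\Sigma$ leave the kernel invariant. Their restrictions $S(\lambda)$ and $\Sigma(\lambda)$ are invertible and are holomorphic in local bases over $\Omega_0$. By (\ref{eq:square}),
\begin{align}\label{eq:fibre}
S(\lambda)^2=\lambda\,\Sigma(\lambda).
\end{align}

(a) Here $\Omega_0=\Omega$, and $\Sigma(\lambda)=S(\lambda)^2/\lambda$ is a scalar function with values in $\Lambda(\Sigma)$. Its winding number $d$ along the circles $|\lambda|=\tau$ is odd. The mean of $\log|\Sigma(\lambda)|$ over such a circle is $d\log\tau$ plus a constant. Letting $\tau$ tend to $a$ and to $b$ gives $\log\omega(\Sigma)\ge|d|\log(b/a)$.

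(b) The eigenvalues of $\Sigma(\lambda)$ are unimodular. Hence the holomorphic functions $\tr\Sigma(\lambda)^j$ and $\tr\Sigma(\lambda)^{-j}$ are complex conjugates, and so they are constant. The eigenvalues of $\Sigma(\lambda)$ are therefore independent of $\lambda$. Let $c$ be one of them. By (\ref{eq:fibre}), $c\,\Omega_0\subset\Lambda(S^2)$, and by density $c\,\Omega\subset\Lambda(S^2)$. The last set misses $(-\infty,0]$.

(c) The curve can be deformed within $\Omega$ into $\Omega_0$. There $\lambda^k=(\det S(\lambda))^2$, and $k$ is odd.
\end{proof}

Fix $\kappa>1$. On $\ell^2(\mathbb{Z})$ let $(Ux)_k=x_{k+1}$, and let $\Delta$ be diagonal with entries $\kappa$ for $k\ge0$ and $\kappa^{-1}$ for $k<0$. Put
\begin{align}
T=\Delta U,\qquad F_\kappa=\begin{pmatrix}\Delta^{1/2}U&\\&\Delta^{1/2}\end{pmatrix}.
\end{align}
The operator $F_\kappa$ is real, and $\cond F_\kappa=\kappa$.

\begin{thm}\label{thm:example}
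Let $N=N_\alpha$ define a bilinear or sesquilinear form on $\ell^2(\mathbb{Z})\oplus\ell^2(\mathbb{Z})$.
\begin{enumerate}
\item[(a)] $F_\kappa$ is admissible, and every compatible factorization $F_\kappa=WS$ has $\omega(\Sigma)\ge\kappa^2$. If $|\alpha|=1$, it also has $\cond W\ge\cond F_\kappa$. Both bounds are attained by $S=I$.
\item[(b)] Let the form be bilinear with $\alpha\ne1$, and let $1<\kappa'<\kappa$. Then every compatible factorization of every admissible $F$ close enough to $F_\kappa$ has $\omega(\Sigma)\ge\kappa'^2$.
\end{enumerate}
In particular, these operators have none of the decompositions in Definition~\ref{defn:polar}.
\end{thm}

\begin{proof}
(a) For every $\alpha$ one computes
\begin{align}\label{eq:block}
(X\oplus Y)^{[N]}=Y^\#\oplus X^\# .
\end{align}
So $F_\kappa$ is admissible and $A=F_\kappa^{[N]}F_\kappa=T\oplus T^T$. Let $L$ be the backward unilateral shift. Splitting $\mathbb{Z}$ into $k\ge0$ and $k<0$ shows that $T$ differs by rank one from $\kappa L\oplus\kappa^{-1}L^T$. Hence $A-\lambda$ is Fredholm for $\kappa^{-1}<|\lambda|<\kappa$. For these $\lambda$ the solutions of $Tx=\lambda x$ are the multiples of
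\begin{align}\label{eq:eigenvector}
x(\lambda)=\big(\lambda^k\kappa^{-|k|}\big)_{k\in\mathbb{Z}}\in\ell^2(\mathbb{Z}).
\end{align}
The nonzero solutions of $T^Ty=\lambda y$ grow like $(\kappa/\lambda)^k$ as $k\to+\infty$. Thus $\ker(A-\lambda)$ is one-dimensional, and the bounds follow from Proposition~\ref{pro:kernel}(a) and (\ref{eq:cond}). For $S=I$ we have $W=F_\kappa$, $\Sigma=A^{-1}$ and $\|A^{\pm1}\|=\kappa$, so equality holds.

(b) Let $A'=F^{[N]}F$. It suffices to show that $A'-\lambda$ is Fredholm with one-dimensional kernel on the compact annulus $\kappa'^{-1}\le|\lambda|\le\kappa'$.

Let $\alpha=-1$. For $F$ close to $F_\kappa$ this annulus lies in $\cO(A')$. The kernels have dimension at most one by upper semicontinuity, and hence exactly one.

Let $\alpha^2\ne1$. Admissibility says that $F$ commutes with $N^{-1}N^T=\alpha^{-1}I\oplus\alpha I$, so $F$ is block diagonal. By (\ref{eq:block}), $A'=T'\oplus T'^T$ with $T'$ close to $T$. On the annulus, $T-\lambda$ is surjective of index one. So is $T'-\lambda$, and its transpose is injective.
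\end{proof}

Restricting $T$ to finitely many eigenvectors gives a lower bound in the setting of~\cite{SG} itself. It holds for condition numbers arbitrarily close to $1$, and the sign function may be chosen after the matrix.

\begin{thm}\label{thm:matrix}
For every $\kappa>1$ there is $c>0$ with the following property. For each $n=12d+6$, $d\ge0$, there is a real $n\times n$ matrix $F$ with $\cond F\le\kappa$, admissible for all the forms $N_\alpha$ of order $n$, such that the factor $W$ in (\ref{eq:SG}) satisfies $\|W\|\ge c\,\kappa^{n/13}$ for every generalized sign function.
\end{thm}

\begin{proof}
Let $m=2d+1$, $t=\kappa^{1/13}$ and $Z=\{\tau\zeta:\tau\in\{t^{-1},1,t\},\ \zeta^m=1\}$. The span of the vectors $x(\lambda)$, $\lambda\in Z$, has a real orthonormal basis. In this basis $T$ restricts to a real matrix $T_0$ of order $3m$ with $\|T_0^{\pm1}\|\le\kappa$. By the singular value decomposition, $T_0=Y^TX$ with real $X,Y$ and $\|X^{\pm1}\|,\|Y^{\pm1}\|\le\sqrt\kappa$. Put $F=X\oplus Y$.

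Then $F^{[N]}F=T_0\oplus T_0^T$. The first diagonal block of $S^{-1}=F^{-1}W$ multiplies $x(\lambda)$ by a number $g(\lambda)$ with $|g(\lambda)|=|\lambda|^{-1/2}$. Follow this block by evaluation of the coordinate $k=0$, and extend the resulting functional to $\ell^2(\mathbb{Z})$. We obtain $a\in\ell^2(\mathbb{Z})$ with $\|a\|\le\sqrt\kappa\,\|W\|$ and
\begin{align}
g(\lambda)=\sum_k a_k\kappa^{-|k|}\lambda^k\qquad(\lambda\in Z).
\end{align}
Let $p(\lambda)=\sum_{|k|\le d}p_k\lambda^k$ be the truncation of this series. By the Cauchy--Schwarz inequality,
\begin{align}
e:=\max_{\lambda\in Z}|\lambda|^{1/2}|g(\lambda)-p(\lambda)|\le c_1\|W\|(t/\kappa)^{d+1}\le c_1\|W\|\kappa^{-n/13},
\end{align}
where $c_1$ depends only on $\kappa$.

Let $\nu(\tau)$ be the root mean square of $|\lambda|^{1/2}|p(\lambda)|$ over the $m$ points of $Z$ of modulus $\tau$. Then $|\nu(\tau)-1|\le e$, and the discrete Parseval identity gives $\nu(\tau)^2=\sum|p_k|^2\tau^{2k+1}$. The exponents are odd, so $\nu(t)^2+\nu(t^{-1})^2\ge(t+t^{-1})\nu(1)^2$. Hence $e\ge1$ or $2(1+e)^2\ge(t+t^{-1})(1-e)^2$. In both cases $e$ is bounded below by a positive number depending only on $\kappa$.
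\end{proof}

\section{Approximation by operators with a decomposition}\label{sec:approx}

Throughout this section the forms are complex bilinear on $\ell^2$ with $N^T=\varepsilon N$, and ``selfadjoint'' refers to the form. The set $\gamma\subset\mathbb{C}$ is a finite union of closed segments. We regard it as a finite graph with straight edges, which we may subdivide.

We call a selfadjoint operator \emph{approximable} if it is a norm limit of selfadjoint operators $B$ such that $B-\lambda$ is regular for all $\lambda\in\gamma$. This property is preserved by norm limits and, by (I1), by compact selfadjoint perturbations. It is therefore preserved by limits in the essential norm. It is also preserved by any similarity that carries one form to another, however large its condition number. We denote such a similarity by $\cong$. For an operator $D$ on $\ell^2$ we write $h(D)=D\oplus D^T$, which is selfadjoint for $N_\varepsilon$.

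The plan is to split off a diagonal summand $h(M)$ and to couple it weakly to the rest of the operator. The coupling will be chosen so that a Schur complement follows a prescribed path of regular operators along $\gamma$. We start with the scalar functions that such a coupling can produce.

\begin{pro}\label{pro:transfer}
Let $\phi$ be a continuous function on $\gamma$ that vanishes outside the disk $|\lambda-\mu|<\rho$, and let $\theta>0$. There are a finite matrix $D$ and vectors $b,c$ with $\|D-\mu\|\le\rho$, $\Lambda(D)\cap\gamma=\emptyset$, $\|b\|,\|c\|\le\theta$, and
\begin{align}
|c^T(\lambda-D)^{-1}b-\phi(\lambda)|\le\theta\qquad(\lambda\in\gamma).
\end{align}
\end{pro}

\begin{proof}
We use Mergelyan's theorem in the following form (see Section~II.10 in~\cite{Gamelin}). If a compact proper subset $X$ of the Riemann sphere has finitely many complementary components, then every function continuous on $X$ and holomorphic in its interior is a uniform limit of rational functions with poles off $X$.

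Take $\mu=0$ and $X=\gamma\cup\{|z|\ge\rho\}\cup\{\infty\}$, and extend $\phi$ by zero. For any $\delta>0$ we get a rational function $f$ with poles off $X$, $f(\infty)=0$, and $|f-\phi|\le\delta$ on $X$. Write $f(z)=\sum_{j\ge0}a_j\rho^jz^{-j-1}$ for $|z|\ge\rho$. By Parseval's identity, $a=(a_j)$ has norm at most $\rho\delta$ in $\ell^2$.

Let $q$ be the reduced denominator of $f$ and $L$ the backward shift. Since $qf$ is a polynomial, $q(\rho L)a=0$. Thus the vectors $L^ja$ span a finite-dimensional space, and the restriction $D$ of $\rho L$ to it satisfies $\|D\|\le\rho$ and $q(D)=0$. In particular $\Lambda(D)$ misses $\gamma$. Moreover, $f(z)$ is the coordinate of index $0$ of $(z-D)^{-1}a$. In an orthonormal basis this reads $f(z)=c^T(z-D)^{-1}b$ with $\|b\|\le\rho\delta$ and $\|c\|\le1$. Rescale $b$ and $c$ so that both have norm at most $\sqrt{\rho\delta}$, and take $\delta$ small.
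\end{proof}

\begin{pro}\label{pro:absorb}
Let $B\cong B_0\oplus h(M)$, where $B_0$ is selfadjoint and $M$ is diagonal with each entry repeated infinitely often. If $B-\lambda$ is regular for all $\lambda\in\gamma\setminus\Lambda(M)$, then $B$ is approximable.
\end{pro}

\begin{proof}
We may assume that $B=B_0\oplus h(M)$. Let $\cH$ be its space and $N$ its form. Fix $\rho>0$ and subdivide $\gamma$ into edges shorter than $\rho$.

Put $G(\lambda)=B-\lambda$ on the closed edges that miss $\Lambda(M)$, and $G(\lambda)=I$ at the vertices that lie on no such edge. By (I2), $G$ extends to a continuous function on $\gamma$ with regular values. By (I1) and compactness, there is $\eta>0$ such that every selfadjoint operator within $\eta$ of a value of $G$ is regular.

Piecewise linear interpolation on a finer subdivision gives hat functions $\phi_1,\dots,\phi_p$ and nonzero selfadjoint operators $X_1,\dots,X_p$ with
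\begin{align}\label{eq:hat}
\Big\|G(\lambda)-(B-\lambda)-\sum_j\phi_j(\lambda)X_j\Big\|<\frac\eta2\qquad(\lambda\in\gamma).
\end{align}
Each $\phi_j$ is centered on an edge that meets $\Lambda(M)$. It therefore vanishes outside the disk of radius $3\rho$ about some entry $\mu_j$ of $M$. Let $D_j,b_j,c_j$, of order $n_j$, be given by Proposition~\ref{pro:transfer} for this disk and an accuracy $\theta$.

On $\bigoplus_j\mathbb{C}^{n_j}\otimes\cH$ put $M_0=\bigoplus_j\mu_jI$ and $D=\bigoplus_jD_j\otimes I$. Since the entries of $M$ have infinite multiplicity, a permutation of coordinates identifies $B$ with $B\oplus h(M_0)$, preserving both the norm and the form. Let $P$ be the column with blocks $b_j\otimes I$ and $Q$ the row with blocks $\frac12c_j^T\otimes X_j$. The operator
\begin{align}
B'=\begin{pmatrix}B&Q&N^{-1}P^T\\ P&D&0\\ Q^TN&0&D^T\end{pmatrix}
\end{align}
is selfadjoint for $N\oplus N_\varepsilon$. Its distance from $B\oplus h(M_0)$ is at most $3\rho+O(\theta)$, because the $X_j$ were chosen before $\theta$.

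For $\lambda\in\gamma$ the block $h(D)-\lambda$ of $B'-\lambda$ is invertible. Since $X_j^{[N]}=X_j$, its Schur complement is
\begin{align}
B-\lambda+\sum_jc_j^T(\lambda-D_j)^{-1}b_j\,X_j .
\end{align}
By (\ref{eq:hat}) this operator is regular on all of $\gamma$ when $\theta$ is small. Then $B'-\lambda$ is Fredholm with a kernel of the same dimension, so it is regular too. As $\rho$ was arbitrary, $B$ is approximable.
\end{proof}

\begin{thm}\label{thm:gap}
Let a unitary $N=\pm N^T$ define a complex bilinear form on $\ell^2$. Let $A$ be $N$-selfadjoint, $\gamma$ a finite union of closed segments, and $\beta>0$. If every point of $\gamma\cap\cO(A)$ is at distance less than $\beta$ from $\Lambda_e(A)$, then there is an $N$-selfadjoint $B$ with
\begin{align}
\|B-A\|<2\beta,\qquad \Lambda(B)\cap\gamma=\emptyset .
\end{align}
In particular, $A$ is a norm limit of $N$-selfadjoint operators whose spectra miss $\gamma$ if and only if $\gamma\cap\cO(A)=\emptyset$.
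\end{thm}

\begin{proof}
The last statement follows from the first and (I1).

The points $\lambda\in\gamma$ at which $A-\lambda$ is not regular form a compact set, all of whose points are at distance less than $\beta$ from $\Lambda_e(A)$. Let $K$ be the union of the closed edges that meet this set. If the subdivision is fine, all points of $K$ are within $\beta$ of $\Lambda_e(A)$. Let $\partial K$ be the finite set of vertices that $K$ shares with the other edges. Then $A-\lambda$ is regular on $(\gamma\setminus K)\cup\partial K$. If $K$ is empty, we go to Step~5 with $A_1=A$.

\emph{Step 1. Choice of vectors.} We use two kinds of indices $k$, each carrying a number $\mu_k$. For the \emph{boundary} indices, $\mu_k$ runs through $\partial K$. The \emph{inner} indices come in pairs $(k,k')$, and $\mu_k=\mu_{k'}$ runs through a countable dense subset of $K$. Within each kind every value occurs infinitely often. Choose $\lambda_k\in\Lambda_e(A)$ so that $a_k=\mu_k-\lambda_k$ satisfies $|a_k|\le\beta$. On the boundary indices $|a_k|$ is bounded away from zero. For $\mu\in\partial K$ choose $R_\mu$ such that $(A-\mu)R_\mu-I$ has finite rank.

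We choose unit vectors $v_k$ inductively. For a boundary index we put $w_k=-a_kR_{\mu_k}v_k^\circ$, and for an inner index $w_k=0$. Let $\cU_k$ be the smallest subspace invariant under $v\mapsto v^\circ$ that contains $v_k,v_k^\circ,w_k$ and their images under $A$. We require that the $\cU_k$ be mutually orthogonal and that
\begin{align}\label{eq:choice}
\|(A-\lambda_k)v_k\|\le2^{-k},\qquad [v_k,v_k]=[w_k,w_k]=[w_k,v_k^\circ]=0 .
\end{align}

This is possible. Orthogonality to the earlier spaces confines $v_k$ to a closed subspace of finite codimension. The operator $A-\lambda_k$ is not bounded below on such a subspace: otherwise it would have closed range and finite-dimensional kernel and, being similar to its transpose, would be Fredholm. So the subspace contains a four-dimensional space on which $A-\lambda_k$ has norm at most $2^{-k}$. After conjugating the last two, the three equations in (\ref{eq:choice}) are homogeneous quadratic equations for $v_k$. They have a common nonzero solution in that space.

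\emph{Step 2. The first perturbation.} By (\ref{eq:circ}), $v_k$ and $v_k^\circ$ are orthonormal, and the orthogonal projection $P_k$ onto their span is selfadjoint. Put
\begin{align}
A_1=A+\sum_ka_kP_k .
\end{align}
Then $A_1$ is selfadjoint, $\|A_1-A\|\le\beta$, and $(A_1-\mu_k)v_k\to0$. We claim that $A_1-\lambda$ is regular for $\lambda\in\gamma\setminus K$.

Let $\cL$ be the closed span of the $v_k$, and write the space as the orthogonal sum $\cL\oplus\mathcal{M}\oplus\cL^\circ$. By (\ref{eq:circ}), the orthogonal projections onto $\cL$ and $\cL^\circ$ are $N$-adjoints of each other. So the last block row of $A$ is the $N$-adjoint of its first block column. By (\ref{eq:choice}), $A$ therefore differs by a compact selfadjoint operator from
\begin{align}
\begin{pmatrix}\diag(\lambda_k)&*&*\\0&A'&*\\0&0&\diag(\lambda_k)\end{pmatrix}.
\end{align}
The same holds for $A_1$, with $\mu_k$ in place of $\lambda_k$ and with the same $A'$. A point $\lambda\in\gamma\setminus K$ is outside the spectra of $\diag(\lambda_k)$ and $\diag(\mu_k)$. For both triangular operators, regularity at $\lambda$ is thus decided by $A'-\lambda$. The claim follows from (I1).

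Now let $k\to\infty$ through the boundary indices. The $w_k$ are bounded and $v_k^\circ\to0$ weakly, so
\begin{align}\label{eq:w}
(A-\mu_k)w_k=-a_kv_k^\circ+o(1).
\end{align}
Taking the scalar product with $v_k$ gives $-a_k[v_k,w_k]=-a_k+o(1)$, so $[v_k,w_k]\to1$. By (\ref{eq:circ}) and (\ref{eq:choice}), $P_kw_k=[v_k,w_k]v_k^\circ$. Together with (\ref{eq:w}), this shows that $(A_1-\mu_k)w_k\to0$.

\emph{Step 3. Splitting off a diagonal summand.} Fix $\delta>0$ and put
\begin{align}
u_k=\begin{cases}w_k/[v_k,w_k]&\text{for boundary indices with }|[v_k,w_k]|\ge\frac12,\\ v_k^\circ+\delta^{-1}v_{k'}&\text{for inner pairs }(k,k').\end{cases}
\end{align}
From now on $k$ runs only over the indices for which $u_k$ is defined. We have $[v_k,v_k]=[u_k,u_k]=0$ and $[v_k,u_k]=1$. The $u_k$ are bounded, and the planes spanned by $v_k,u_k$ are mutually orthogonal in both products. Hence the form on their closed span $\cV$ is isomorphic to $N_\varepsilon$, and the whole space is the direct sum of $\cV$ and its $N$-orthogonal complement.

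Let $M_\cV$ act on the $k$th plane as multiplication by $\mu_k$. Let $\Pi$ be the orthogonal projection onto $\cV$, and put $C=(M_\cV-A_1)\Pi$. This operator maps different planes into mutually orthogonal spaces. Its norm is $o(1)$ on the boundary planes. On an inner plane, the orthogonal basis $v_k$, $v_{k'}+\delta v_k^\circ$ shows that its norm is at most $c_1\delta+o(1)$, where $c_1=\sup_k\|A_1-\mu_k\|$. So $C$ has essential norm at most $c_1\delta$.

Since $[Cx,\Pi y]=[\Pi x,Cy]$ for all $x,y$, we have $C^{[N]}\Pi=\Pi^{[N]}C$. Therefore
\begin{align}
A_2=A_1+C+C^{[N]}(I-\Pi)
\end{align}
is selfadjoint, and $A_2-A_1$ has essential norm at most $2c_1\delta$. The operator $A_2$ agrees with $M_\cV$ on $\cV$, and so it also leaves the $N$-orthogonal complement invariant. Thus $A_2\cong B_0\oplus h(\diag(\mu_k))$.

\emph{Step 4. Enlarging the spectrum of the summand.} Step~3 may have created nonregular points just beyond $\partial K$. The boundary planes serve to cover them. Given $\rho>0$, let $K_\rho$ be the union of $K$ and the closed disks of radius $\rho$ about the points of $\partial K$. The closure of $\gamma\setminus K_\rho$ is a compact subset of $\gamma\setminus K$. By Step~2 and (I1), we can take $\delta\le\rho$ so small that $A_2-\lambda$, and hence $B_0-\lambda$, is regular on $\gamma\setminus K_\rho$.

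For the boundary indices choose $|d_k|\le\rho$ so that $\mu_k+d_k$ runs through a dense subset of these disks, taking each value infinitely often. Put
\begin{align}
A_3x=A_2x+\sum_{k\text{ boundary}}d_k\big([x,u_k]v_k+[v_k,x]u_k\big).
\end{align}
The added term is $d_kI$ on the $k$th boundary plane and vanishes on the $N$-orthogonal complement of these planes. Its norm is at most $c_2\rho$, where $c_2$ is twice the supremum of $\|u_k\|$ over the boundary indices. This constant does not depend on $\delta$ or $\rho$.

Now $A_3\cong B_0\oplus h(M)$, where $M$ is diagonal with infinite multiplicities and $\Lambda(M)=K_\rho$. By Proposition~\ref{pro:absorb}, $A_3$ is approximable. The essential norm of $A_3-A_1$ is at most $(2c_1+c_2)\rho$, and $\rho$ was arbitrary. So $A_1$ is approximable.

\emph{Step 5. Removing the remaining spectrum.} We now have a selfadjoint $B$ with $\|B-A\|<2\beta$ such that $B-\lambda$ is regular on $\gamma$. Both conditions are open. For $\lambda_0\in\gamma$, (I3) gives a selfadjoint $V$ of finite rank with $B-\lambda_0+V$ invertible. By the analytic Fredholm theorem, $B-\lambda_0+tV$ is invertible for all small $t\ne0$. We may thus assume that each component of $\gamma$ has a point outside $\Lambda(B)$. By the same theorem, a neighborhood of $\gamma$ then contains only finitely many points of $\Lambda(B)$. Since $\gamma$ has area zero, adding a suitable small multiple of $I$ moves them all off $\gamma$.
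\end{proof}

\begin{thm}\label{thm:closure}
Let an invertible $N=\pm N^T$ define a complex bilinear form on $\ell^2$. Let $F$ be invertible and $\cO=\cO(F^{[N]}F)$. Then $F$ is a norm limit of operators that have
\begin{enumerate}
\item[(a)] a generalized polar decomposition, if and only if $\cO$ misses $(-\infty,0]$;
\item[(b)] a signed polar decomposition, if and only if each component of $\cO$ misses a ray;
\item[(c)] an $N$-polar decomposition, if and only if every closed curve in $\cO$ has even winding number about $0$.
\end{enumerate}
In each case the approximating operators can be taken from the interior of the set in question. In particular, if $N^T=N$, the operators with a generalized polar decomposition contain an open dense subset of the invertible operators.
\end{thm}

\begin{proof}
We may assume that $N$ is unitary. Let $A=F^{[N]}F$.

IF: Let $0<\beta<1$. The points of $\cO$ at distance at least $\beta$ from $\Lambda_e(A)$ form a compact set. Choose a finite union $\Gamma\subset\cO$ of closed grid squares, possibly empty, whose interior $\Gamma_0$ contains this set. Theorem~\ref{thm:gap} applies to
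\begin{align}
\gamma=\partial\Gamma\cup\big([-\|A\|-2,\,0]\setminus\Gamma_0\big).
\end{align}
It gives a selfadjoint $B$ with $\|B-A\|<2\beta$ and
\begin{align}\label{eq:split}
\Lambda(B)\subset\Gamma_0\cup\Gamma_1,\qquad \Gamma_1=\mathbb{C}\setminus\big(\Gamma\cup(-\infty,0]\big).
\end{align}
For small $\beta$ the principal root $X=(A^{-1}B)^{1/2}$ is defined, and $X^{[N]}=(BA^{-1})^{1/2}=AXA^{-1}$. So $\tilde F=FX$ satisfies $\tilde F^{[N]}\tilde F=AX^2=B$, and $\tilde F\to F$ as $\beta\to0$.

On the disjoint open sets $\Gamma_0$ and $\Gamma_1$ we define holomorphic functions $\sigma$ and $s$ with $s(\lambda)^2=\sigma(\lambda)\lambda$. On $\Gamma_1$ take $\sigma=1$ and the principal root. In case (a) do the same on $\Gamma_0$. In case (b), on each component of $\cO$ let $\sigma$ be a unimodular constant that turns an omitted ray into $(-\infty,0]$, take the principal root, and restrict to $\Gamma_0$. In case (c) take $\sigma=1$ and a holomorphic branch of $\sqrt\lambda$ on $\cO$, which exists because all winding numbers are even.

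Put $S=s(B)$ and $W=\tilde FS^{-1}$. The form is bilinear, so $S$ is selfadjoint, and $W^{[N]}W=S^{-1}BS^{-1}=\sigma(B)^{-1}$. By the spectral mapping theorem, $\tilde F=WS$ is a decomposition of the required kind. Since (\ref{eq:split}) is an open condition on $B$, all operators near $\tilde F$ have such a decomposition too.

ONLY IF: Suppose that the stated condition fails. Then $\cO$ contains a compact set which is, in case (a), a negative number; in case (b), a connected set meeting every ray; and in case (c), a closed curve of odd winding number. To see this in case (b), take a component that meets every ray. By compactness of the circle of directions, finitely many closed disks in it together meet every ray, and we join them by paths within the component.

For all $\tilde F$ near $F$ this compact set lies in $\cO(\tilde F^{[N]}\tilde F)$. In case (a), $\tilde F^{[N]}\tilde F$ then has a negative eigenvalue, so it is not the square of an $r$-positive-definite operator. In cases (b) and (c), a decomposition of $\tilde F$ is excluded by the corresponding parts of Proposition~\ref{pro:kernel}.
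\end{proof}

\section{Comments and examples}\label{sec:comments}

\subsection{Comments on Theorems~\ref{thm:example} and~\ref{thm:matrix}}

The forms $N_\alpha$ include, up to a change of coordinates, every symmetric or skew-symmetric complex bilinear scalar product on $\ell^2$, and the Hermitian product with infinitely many positive and negative squares. They also include block versions of the nonorthosymmetric examples in~\cite{SG}. Since $F_\kappa$ is real and a real factorization is also a complex one, the lower bounds hold for real bilinear forms as well.

Theorem~\ref{thm:example} does not use $r$-positive-definiteness. It does use the condition of~\cite{SG} that $S$ be selfadjoint for both $N$ and $N\Sigma$, and we claim nothing for factorizations without it. We have not tried to optimize the exponent in Theorem~\ref{thm:matrix}.

By Theorems~\ref{thm:example}(b) and~\ref{thm:closure}, for the complex bilinear form $N_\alpha$ on $\ell^2$ the operators with a signed polar decomposition are dense among the admissible operators if and only if $\alpha=1$. Regions of eigenvalues protected by a mod~2 index are also known in non-Hermitian physics~\cite{OKSS}.

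\subsection{Comments and examples on Theorems~\ref{thm:gap} and~\ref{thm:closure}}

Theorem~\ref{thm:gap} is a structured counterpart of the approximation results in~\cite{AM}. The idea of placing a diagonal operator in a corner of a triangular form, used in Step~2, comes from that theory. For $N^T=N$, we may apply the theorem to all segments with rational endpoints. Baire's theorem then shows that a generic $N$-selfadjoint operator has totally disconnected spectrum.

In Theorem~\ref{thm:closure}(b) the sign factor of the approximating operators is $\sigma(\tilde F^{[N]}\tilde F)$, with $\sigma$ locally constant and unimodular. This function is adapted to the operator. It need not satisfy the symmetry $\sigma(\bar\lambda)=\overline{\sigma(\lambda)}$ imposed in~\cite{SG}, which is not needed for selfadjointness when the form is complex bilinear. We have not described the closures for real, sesquilinear or nonorthosymmetric products.

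For a complex bilinear form on $\mathbb{C}^n$, every admissible $F$ is a limit of matrices $e^{i\theta}F$ that have a generalized polar decomposition. The sign factor is then needed only on a nowhere dense set. For the symplectic form on $\ell^2$ it is needed on an open set, and the three closures in Theorem~\ref{thm:closure} are all different. In the next examples $N=N_{-1}$ and $L$ is the backward shift.

\begin{exmp}
Let $F=(L-2I)\oplus I$. Then $A=F^{[N]}F=h(L-2I)$, and $\cO(A)$ is the disk $|\lambda+2|<1$. There is a signed polar decomposition with $\Sigma=-I$ and $S=(-A)^{1/2}$. No operator near $F$ has a generalized polar decomposition.
\end{exmp}

\begin{exmp}
Let $\varphi$ be univalent and nonzero on a neighborhood of the closed unit disk, and let it map the open disk onto a spiral region $\Omega$ that meets every ray. Let $F=\varphi(L)\oplus I$. For $|z|<1$, the operator $\varphi(L)-\varphi(z)$ is $L-z$ times an invertible operator, so $\Omega\subset\cO(F^{[N]}F)$. There is an $N$-polar decomposition with $S=h(\sqrt\varphi\,(L))$. No operator near $F$ has a signed polar decomposition.
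\end{exmp}

\end{document}
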